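# Exact-rank quadratic correlation: the graph gap by projection and symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Schubr's exact-rank graph gap. Let $r\ge4$ be even, and let $G$ be a simple graph with at least $r+1$ vertices and $M>0$ edges. The gap concerns the largest absolute correlation between the average of the edge characters of $G$ and a quadratic phase of polar rank exactly $r$. This optimum equals $2^{-r/2}\binom{r+1}{2}/M$ if $G$ has an $(r+1)$-clique, and is smaller by at least $2^{-r/2}/M$ otherwise. The original proof bounds linear and nonzero affine Fourier supports separately and builds its witness by inverting a Gauss sum. Here one projection onto $r$ coordinates handles every support, and permutation symmetry makes the signs of the witness agree. The argument is self-contained.

## 1 The exact-rank objective and the graph gap

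For a polynomial $q:\mathbb F_2^n\to\mathbb F_2$ of degree at most two, the map

$$B_q(x,u)=q(x+u)+q(x)+q(u)+q(0)$$

is an alternating bilinear form. Its rank $\rho(q)$ is the *polar rank* of $q$. Its *radical* $R_q=\{u: B_q(x,u)=0\text{ for all }x\}$ has dimension $n-\rho(q)$. With all expectations uniform, set

$$\chi_q=(-1)^q,\qquad \langle f,g\rangle=\mathbb E_x f(x)g(x),\qquad \widehat f(v)=\mathbb E_x f(x)(-1)^{v\cdot x}.$$

The objective, for $h:\mathbb F_2^n\to[-1,1]$, is

$$\operatorname{OPT}_{=r}(h)=\max_{\rho(q)=r}|\langle h,\chi_q\rangle|.$$

**Theorem 1.1 (Exact-rank graph gap; Schubr [1]).** *Fix an even integer $r\ge4$ and a simple graph $G$ on $\{1,\dots,n\}$, where $n\ge r+1$, with $M>0$ edges. Define*

$$h_G(x)=\frac1M\sum_{ij\in E(G)}(-1)^{x_i+x_j},\qquad a=2^{-r/2},\qquad C=\binom{r+1}{2}.$$

*Then $h_G$ takes values in $[-1,1]$ and can be evaluated in polynomial time. Moreover:*

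1. *$\operatorname{OPT}_{=r}(h_G)=aC/M$ when $G$ has an $(r+1)$-clique;*
2. *$\operatorname{OPT}_{=r}(h_G)\le a(C-1)/M$ when it has none.*

**Corollary 1.2 (Parameterized consequence [1]).** *Suppose an algorithm, given an even $r\ge4$ and evaluation queries to any $h:\mathbb F_2^n\to[-1,1]$ with $n>r$, runs in time $f(r)\operatorname{poly}(n,\varepsilon^{-1},\log(1/\delta))$. Suppose that with probability at least $1-\delta$ it outputs the coefficients of a quadratic $q$ with $\rho(q)=r$ and $|\langle h,\chi_q\rangle|\ge\operatorname{OPT}_{=r}(h)-\varepsilon$. Then Clique has a randomized fixed-parameter algorithm with one-sided error. If the optimizer is deterministic, so is the Clique algorithm.*

The reduction is Schubr's, and [1] contains the only earlier proof of Theorem 1.1 known to us. It builds on the graph-span mechanism of Kundu, Rai, Sahiba and Saurabh [2], who proved Maximum Span W[1]-hard on graphic matroids. We keep Schubr's plan of bounding the correlation by the number of edges in a Fourier support. We replace the arguments for the edge count (Section 3) and for the witness (Section 4).

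The tools have earlier sources. The spectrum of a quadratic phase is classical and rests on Dickson's theory of quadratic forms; see [3, Chapter 15]. Counting low-weight vectors by restricting to an information set is a standard device from coding theory, used for example by Briggs and Pegden [4, Lemma 2.1]. Their Theorem 3.4, proved by induction, already implies our counting lemma for all sufficiently large $r$. The symmetric quadratics that serve as witnesses are also well known; Rifà and Zinoviev [5] study them in an even number of variables. What we add is a triangle argument that turns the information-set count into the exact bound for every $r\ge4$, and the observation that symmetry settles the signs. None of the cited results is assumed below.

## 2 The spectrum of a quadratic phase

An *affine $r$-plane* is a coset of an $r$-dimensional linear subspace of $\mathbb F_2^n$.

**Lemma 2.1 (Flat spectrum).** *If $\rho(q)=r$, then*

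$$S_q=\{v: v\cdot u=q(u)+q(0)\text{ for all }u\in R_q\}$$

*is an affine $r$-plane. The coefficient $\widehat{\chi_q}(v)$ is $\pm2^{-r/2}$ for $v\in S_q$ and zero otherwise.*

*Proof.* The function $\lambda(u)=q(u)+q(0)$ is linear on $R_q$, because $B_q$ vanishes there. So $S_q$ is the solution set of $n-r$ independent linear equations. Since $q(x)+q(x+u)=B_q(x,u)+\lambda(u)$,

$$\widehat{\chi_q}(v)^2=\mathbb E_u(-1)^{\lambda(u)+v\cdot u}\,\mathbb E_x(-1)^{B_q(x,u)}=2^{-n}\sum_{u\in R_q}(-1)^{\lambda(u)+v\cdot u}.$$

The last sum equals $|R_q|=2^{n-r}$ if $v\in S_q$, and vanishes otherwise. $\square$

## 3 Counting edges by one projection

Identify each vector of $\mathbb F_2^n$ with the set of its nonzero coordinates. Addition becomes symmetric difference, the zero vector is $\varnothing$, and an edge is a vector of weight two.

We use two elementary properties of an affine $r$-plane $S$. First, the sum of any three members of $S$ lies in $S$. Second, there is a set $I$ of $r$ coordinates such that the *trace* $v\mapsto v\cap I$ is injective on $S$: take the free variables of a linear system defining $S$.

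**Lemma 3.1 (Edges in an affine plane).** *Let $r\ge4$. If an affine $r$-plane $S$ contains at least $C=\binom{r+1}{2}$ edges of $G$, then it contains exactly $C$, and they are the edges of an $(r+1)$-clique.*

*Proof.* Let $F$ be the set of edges in $S$. Their traces are distinct subsets of $I$ of size at most two. There are only

$$1+r+\binom r2=C+1$$

such subsets, so at most one is *missing*, that is, not the trace of an edge in $F$.

An edge whose trace is a pair equals that pair. Hence $F$ contains all pairs in $I$ with at most one exception, and since $r\ge4$ it contains a triangle. The three edges of the triangle sum to $\varnothing$, so $\varnothing\in S$. By injectivity, no other member of $S$ has empty trace. The missing subset is therefore $\varnothing$, and $|F|=C$.

Thus every pair in $I$ belongs to $F$, and every $i\in I$ lies in an edge $\{i,w_i\}\in F$ with $w_i\notin I$. For distinct $i,j\in I$, the vector

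$$\{w_i,i\}+\{i,j\}+\{j,w_j\}=\{w_i\}+\{w_j\}$$

lies in $S$ and has empty trace, so it is $\varnothing$. All the $w_i$ are therefore one vertex $w$, and $F$ is the edge set of the clique $I\cup\{w\}$. $\square$

## 4 A symmetric clique witness

**Lemma 4.1 (Symmetric witness).** *Let $r\ge2$ be even, let $K$ be a set of $r+1$ coordinates, and let $C=\binom{r+1}{2}$. The quadratic*

$$q(x)=\sum_{\substack{i,j\in K\\ i<j}}x_ix_j+C\sum_{i\in K}x_i \pmod 2$$

*has polar rank $r$. Its phase has the same Fourier coefficient, of magnitude $2^{-r/2}$, at every pair inside $K$, and coefficient zero at every other pair.*

*Proof.* With $\sigma=\sum_{j\in K}u_j$, we have $B_q(x,u)=\sum_{i\in K}x_i(u_i+\sigma)$. So $u\in R_q$ exactly when $u_i=\sigma$ for all $i\in K$. As $|K|$ is odd, this says that $u$ is constant on $K$. These vectors form a subspace of codimension $r$, so $\rho(q)=r$.

For such $u$, the value $q(u)$ is either $0$ or $C+C(r+1)\equiv0\pmod2$. Hence $S_q=R_q^\perp$, and a pair is orthogonal to $R_q$ exactly when it lies inside $K$. Lemma 2.1 now gives all the magnitudes.

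Finally, permutations of $K$ fix $q$ and carry any pair in $K$ to any other. The coefficients at these pairs are therefore equal. $\square$

*Proof of Theorem 1.1.* The function $h_G$ is an explicit average of $M$ signs, which gives the claims about its range and evaluation. For a quadratic $q$ of rank $r$, let $N(q)$ be the number of edges of $G$ in $S_q$. By Lemma 2.1,

$$|\langle h_G,\chi_q\rangle|=\frac1M\Bigl|\sum_{ij\in E(G)}\widehat{\chi_q}(\{i,j\})\Bigr|\le\frac{a\,N(q)}{M}.\tag{1}$$

Lemma 3.1 gives $N(q)\le C$ for every $G$, and $N(q)\le C-1$ if $G$ has no $(r+1)$-clique. If $K$ is an $(r+1)$-clique, the quadratic of Lemma 4.1 makes the sum in (1) equal to $\pm aC$. $\square$

*Proof of Corollary 1.2.* Consider a Clique instance $(G,k)$. If $k\le4$, or $G$ has no edges or fewer than $k$ vertices, decide it directly. Otherwise make $k$ odd, if necessary, by adding a universal vertex and raising $k$ by one. Put $r=k-1$.

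Run the optimizer on $h_G$ with $\varepsilon=a/(2M)$ and $\delta=1/3$. Accept if its output $q$ has rank $r$ and $N(q)\ge C$. Both conditions can be tested in polynomial time from a basis of $R_q$.

By Lemma 3.1, acceptance certifies a $k$-clique. Conversely, if a $k$-clique exists and the optimizer succeeds, then Theorem 1.1 and (1) give $N(q)\ge C-\tfrac12$, so the algorithm accepts. Since $\varepsilon^{-1}\le2^{r/2}n^2$, the running time is fixed-parameter. $\square$

## 5 Exact examples and the threshold

### 5.1 The witness at rank four

For $r=4$ we have $C=10$, so the witness is $\sum_{i<j}x_ix_j$ in five variables. Its phase takes the signs $+,+,-,-,+,+$ on weights $0,\dots,5$. The sums of $(-1)^{x_1+x_2}$ over these weight classes are the coefficients of

$$(1-t)^2(1+t)^3=1+t-2t^2-2t^3+t^4+t^5.$$

The Fourier coefficient at $\{1,2\}$ is therefore $(1+1+2+2+1+1)/32=1/4$, in agreement with Lemma 4.1.

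### 5.2 Why the count needs dimension four

Take $G=K_{2,r}$. The vertex sets that meet both sides in an odd number of elements form an affine $r$-plane containing all $2r$ edges. For $r=2$ and $r=3$ we have $2r\ge\binom{r+1}{2}$, although $G$ has no triangle. So Lemma 3.1 fails in both dimensions. Its proof breaks at a single step, since $K_r$ minus an edge need not contain a triangle when $r<4$. Schubr [1, Section 6.2] shows that the correlation gap itself fails at rank two.

## 6 Verification and comparison of the proofs

The proof of Theorem 1.1 consists of Lemmas 2.1, 3.1 and 4.1 and inequality (1). It relies on no machine computation. The table shows what replaces each step of [1].

| Step | In [1] | Here |
|---|---|---|
| Spectrum | Translation by the radical, descent to a quotient, squared Gauss sum | The classical squaring identity, applied directly |
| Linear supports | Connected components, their ranks, and a convexity inequality with its equality case | Lemma 3.1 |
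| Nonzero affine supports | A separating functional, bipartite components, a second convexity inequality, and comparison with $\binom{r+1}{2}$ | No separate case |
| Witness | A nondegenerate form on the even-weight space, Fourier inversion, completing the square, and a pullback rank computation | One explicit polynomial, its radical, and symmetry |

Two observations account for the saving. A plane with at least $C$ edges contains a triangle and hence the origin, so nonzero affine supports need no bound of their own. A symmetric quadratic has equal coefficients at all clique edges, so their common sign never has to be computed.

**AI assistance.** This note was prepared by Claude, an AI model made by Anthropic. It has not been independently refereed.

## References

[1] S. Schubr, Exact-rank quadratic correlation: a phase-compatible Clique reduction, manuscript, October 27, 2026.

[2] M. Kundu, A. Rai, Sahiba and S. Saurabh, The parameterized complexity of Maximum Span on natural matroid classes, *MFCS 2026*, LIPIcs **386**, 95:1–95:17. doi:10.4230/LIPIcs.MFCS.2026.95.

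[3] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

[4] J. Briggs and W. Pegden, Extremal collections of $k$-uniform vectors (2018). arXiv:1801.09609.

[5] J. Rifà and V. A. Zinoviev, On binary quadratic symmetric bent and almost bent functions (2012); also titled *On two families of binary quadratic bent functions*. arXiv:1211.5257.
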